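# Sum-of-squares moment bounds for centered and non-centered Gaussian data

Claude

*Autonomous unpublished manuscript*

**Exact limits, tightness, and fitting error**

**Abstract**

Fix $k\ge2$ and take $n\sim p\binom dk$ independent standard Gaussian points in $\mathbb R^d$. For every $p>0$, we determine the limits of the best upper and lower bounds on their empirical $2k$-th moments that have sum-of-squares certificates of degree $2k$. The upper bound is within $o_{\mathbb P}(1)$ of the true maximum if and only if $p$ is at most an explicit threshold. For the $2\to4$ norm this threshold is $n\approx0.18\,d^2$. Although the data are Gaussian, the threshold is read off from the ellipsoid fitting curve for non-Gaussian coordinates.

We also determine both limits when one coordinate is replaced by an independent variable with a fixed subgaussian law. This covers shifts of fixed length and their sign mixtures. When the lower even moments of that variable are Gaussian, the relaxations have a sharp all-or-nothing threshold for recovering its direction. For $k=2$, the degree-four fitting error has the same explicit limit for all deterministic shifts, whatever their length. The proof constructs matching primal and dual certificates from a fixed point in a space of diagrams.

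## 1 Statement and scope

Fix an integer $k\ge2$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on forms of degree $2k$ in $v\in\mathbb R^d$ that is nonnegative on squares and satisfies $\tilde{\mathbb E}\|v\|^{2k}=1$. For a sample $X=(X_1,\dots,X_n)$, set

$$F_X(v)=\frac1n\sum_{i=1}^n\langle X_i,v\rangle^{2k},\qquad \mathcal U(X)=\max_{\tilde{\mathbb E}}\tilde{\mathbb E}F_X,\qquad \mathcal L(X)=\min_{\tilde{\mathbb E}}\tilde{\mathbb E}F_X. \tag{1}$$

For forms, $f\preceq g$ means that $g-f$ is a sum of squares. By semidefinite duality, $\mathcal L$ and $\mathcal U$ are the best constants in $\mathcal L\|v\|^{2k}\preceq F_X\preceq\mathcal U\|v\|^{2k}$.

Ellipsoid fitting is the degree-two relaxation of the question whether some projection of the sample has constant modulus. Its Gaussian threshold is known [5, 9, 13], and [1] shows that neither this threshold nor the limiting error detects a shift or a sign mixture. Sum-of-squares algorithms for clustering and robust estimation use the higher-degree bounds (1) instead [7, 10]. For Gaussian data, Barak et al. [3, Section 7] proved $\mathcal U\le3+O(d/\sqrt n+d^2/n)$ when $k=2$. We find the limits of (1) at the critical scale $n\asymp d^k$.

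Write

$$N=\binom dk,\qquad r=\frac12\binom{2k}k,\qquad g_k=(2k-1)!!.$$

Let $\nu$ be the semicircle law on $[-2,2]$, and put $m_0(\omega)=\int(x-\omega)_+\,d\nu$ and $\chi_0(\omega)=\int x(x-\omega)_+\,d\nu$. For $0<p<1$, define

$$\omega_p+(1-p^2)m_0(\omega_p)=0,\qquad \beta(p)=(1-p)^2\chi_0(\omega_p). \tag{2}$$

Set $\beta(p)=0$ for $p\ge1$. The left side of the first equation is strictly increasing in $\omega_p$, and its root increases from $-2$ to $0$ with $p$. Since $\chi_0$ decreases strictly from $1$ to $0$ on $[-2,2]$, the function $\beta$ decreases continuously and strictly from $1$ to $0$ on $(0,1)$. Define $p_\pm$ by

$$\beta(p_+)=1/r,\qquad \beta(p_-)=1-1/r.$$

In terms of the fitting threshold $\alpha_\star(\kappa)$ of Koehler and Sohn [9], $\beta(p)=2(1-p)^2\alpha_\star(1+2p^2)$.

For $p,\sigma>0$, let $\nu_{p,\sigma}$ be the law with $R$-transform $z/(1+z/\sqrt p)+\sigma^2z$. It is the free convolution of a reflected, standardized Marchenko–Pastur law with a semicircle law. For $t\in\mathbb R$, put

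$$\begin{gathered} m_\pm=\int(x-t)_\pm\,d\nu_{p,\sigma},\qquad \chi=\iint\frac{(x-t)_+-(y-t)_+}{x-y}\,d\nu_{p,\sigma}(x)\,d\nu_{p,\sigma}(y),\\ u=\int x(x-t)_+\,d\nu_{p,\sigma}-\sigma^2\chi. \end{gathered}\tag{3}$$

Given $0<b<1$, consider the following equations in $(\sigma,t)$:

$$\chi=b,\qquad u(1-u)=m_+m_-. \tag{4}$$

Lemma 4.1 shows that they have a solution exactly when $b>\beta(p)$. In that case $\rho(p,b):=u/(\sqrt p\,m_+)$ lies in $(0,1)$ and does not depend on the solution. Set $\rho(p,b)=1$ when $b\le\beta(p)$, and define

$$\theta_+(p)=\frac{k!}{p\,\rho(p,1/r)},\qquad \theta_-(p)=k!\,\rho(p,1-1/r). \tag{5}$$

**Theorem 1.1** (Certified Gaussian moments)**.** *Let $k\ge2$ be fixed, let $n/N\to p\in(0,\infty)$, and let $Z_1,\dots,Z_n$ be independent $\mathcal N(0,I_d)$ vectors. Then*

$$\mathcal U(Z)\xrightarrow{\mathbb P}g_k+\theta_+(p),\qquad \mathcal L(Z)\xrightarrow{\mathbb P}g_k-\theta_-(p). \tag{6}$$

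*The true extremes satisfy*

$$\max_{\|v\|=1}F_Z(v)\xrightarrow{\mathbb P}g_k+\frac{k!}p,\qquad \min_{\|v\|=1}F_Z(v)\xrightarrow{\mathbb P}g_k. \tag{7}$$

*Consequently the upper bound is asymptotically tight if and only if $p\le p_+$. The lower bound is never asymptotically tight, and its limit equals $g_k-k!$ if and only if $p\le p_-$.*

For $k=2$, numerical evaluation of (2) gives $p_+\approx0.361$ and $p_-\approx0.159$. Thus, when $n/d^2\to\alpha>0$, the degree-four relaxation computes the $2\to4$ norm of an $n\times d$ Gaussian matrix to relative error $o_{\mathbb P}(1)$ precisely for $\alpha\le p_+/2\approx0.18$.

**Theorem 1.2** (One non-centered or non-Gaussian direction)**.** *Let $k\ge2$ be fixed and $n/N\to p\in(0,\infty)$. Let $e$ be a deterministic unit vector and $X_i=\xi_ie+Z_i$. Here the $\xi_i$ have a fixed subgaussian law, the $Z_i$ are standard Gaussian on $e^\perp$, and all these variables are independent. With an independent standard normal $g$, put $G(a)=\mathbb E(\sqrt a\,\xi+\sqrt{1-a}\,g)^{2k}$. Then*

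$$\begin{aligned}\mathcal U(X)&\xrightarrow{\mathbb P}\max_{0\le a\le1}\{G(a)+\theta_+(p)(1-a)^k\},\\ \mathcal L(X)&\xrightarrow{\mathbb P}\min_{0\le a\le1}\{G(a)-\theta_-(p)(1-a)^k\}.\end{aligned} \tag{8}$$

*If either scalar problem has a unique optimizer $a_*$, then the overlap $\tilde{\mathbb E}[\langle e,v\rangle^2\|v\|^{2k-2}]$ converges to $a_*$ in probability, uniformly over the optimizers of the corresponding relaxation.*

The choice $\xi\sim\mathcal N(\lambda,1)$ gives $\mathcal N(\lambda e,I_d)$. Mixtures of $\mathcal N(\pm\lambda e,I_d)$ are included in the same way.

**Remark 1.3** (All-or-nothing recovery). Suppose the even moments of $\xi$ below order $2k$ are those of $g$, and put $\delta=\mathbb E\xi^{2k}-g_k$. Then $G(a)=g_k+\delta a^k$. The overlap in the upper relaxation tends to one if $\delta>\theta_+(p)$, and to zero if $\delta<\theta_+(p)$. The lower relaxation behaves in the same way, with $-\delta$ and $\theta_-(p)$. For example, normalizing the second-moment matrix of the sign mixture to $I_d$ gives $\delta=-2\lambda^4/(1+\lambda^2)^2$ at $k=2$.

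For $k=2$, define the degree-four fitting error by

$$\Gamma^{(4)}(X)=\min_{\tilde{\mathbb E}}\tilde{\mathbb E}V_X,\qquad V_X(v)=F_X(v)-\Big(\frac1n\sum_i\langle X_i,v\rangle^2\Big)^2.$$

It vanishes whenever the sample has an ellipsoid fit of rank one. The next statement is the degree-four counterpart of [1, Theorem 6.3].

**Theorem 1.4** (The fitting error for arbitrary shifts)**.** *Let $k=2$, let $n/d^2\to\alpha\in(0,\infty)$, and let the $Z_i$ be independent $\mathcal N(0,I_d)$ vectors. For every deterministic sequence $m_d\in\mathbb R^d$, both $\Gamma^{(4)}(Z+m_d)$ and $\inf_{m\in\mathbb R^d}\Gamma^{(4)}(Z+m)$ converge in probability to $2-\theta_-(2\alpha)$. The first limit also holds for every mixture of $\mathcal N(m_d,I_d)$ and $\mathcal N(-m_d,I_d)$.*

The construction follows an idea of Potechin and Xu [15], applied to ellipsoid fitting in [5]: take the positive part of a graph matrix, and correct its constraint violations by a freely independent term. Appendix A describes the relation. Certificates of degree above $2k$, tightness with zero error in finite dimension, and exact vanishing of $\Gamma^{(4)}$ are not settled here.

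## 2 Inputs and a norm estimate

Throughout, $n/N\to p$ and the $Z_{ij}$ are independent standard normals. "With high probability" means with probability tending to one. The notation $\tilde O$ hides constants and powers of $\log d$. Write $v_U=\prod_{j\in U}v_j$ and $\mathbf v=(v_U)_{|U|=k}$, so that $k!\|\mathbf v\|^2\preceq\|v\|^{2k}$. Define $Z_{i,U}$ similarly.

**Matrix Bernstein.** Let $B_i$ be independent centered $d_1\times d_2$ matrices with $\|B_i\|\le L$. If $\|\sum\mathbb EB_iB_i^{\mathsf T}\|$ and $\|\sum\mathbb EB_i^{\mathsf T}B_i\|$ are at most $\Sigma$, then $\mathbb P\{\|\sum B_i\|\ge x\}\le(d_1+d_2)\exp(-x^2/(2\Sigma+2Lx/3))$ [16, Theorem 6.1.1].

**Free probability.** On a full Fock space, let $\mathbf 1$ be the vacuum, $\tau$ the vacuum state, and $\ell_s$ left creation by $s$. We use the following facts from [14, Lectures 5, 7 and 12–14].

- Operators built from mutually orthogonal vectors are free. A state is a trace on an algebra generated by free self-adjoint elements.
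- The operator $\ell_s+\ell_s^*$ is semicircular with variance $\|s\|^2$. For a unit vector $h$, the operator $\ell_h+\ell_h^*+c\,\ell_h\ell_h^*$ has free cumulants $0,1,c,c^2,\dots$.
- The compression of a standard semicircular element by a free projection of trace $x$ is semicircular with variance $x$ for the normalized trace.

If $\mathsf s$ is semicircular with variance $\sigma^2>0$ and free from a bounded self-adjoint $\mathsf h$, then the law $\pi$ of $\mathsf h+\mathsf s$ has no atoms [4]. For Lipschitz $f$,

$$\tau(\mathsf s f(\mathsf h+\mathsf s))=\sigma^2\iint\frac{f(x)-f(y)}{x-y}\,d\pi(x)\,d\pi(y). \tag{9}$$

For polynomials this is free integration by parts [12, Chapter 8]. Uniform approximation with bounded derivatives gives the general case.

**States.** An $N\times N$ matrix with entries polynomial in $Z$ acts by multiplication on $\mathbb R^N\otimes L^2$. This space has an orthonormal basis of *states* $(V,\mu)$. Here $V$ is a $k$-subset of $[d]$, and $\mu\in\mathbb N^{[n]\times[d]}$ indexes a normalized Hermite monomial of degree $|\mu|$. For a sequence of operators that change the degree by a bounded amount, put

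$$\|T\|_{\rm low}=\sup_{C>0}\ \limsup_{d\to\infty}\big\|T|_{\{|\mu|\le C\log^2d\}}\big\|.$$

This seminorm is submultiplicative and invariant under adjoints. Write $T\approx T'$ if $\|T-T'\|_{\rm low}=0$.

**Lemma 2.1** (From low degree to operator norm)**.** *If the entries of $M$ have bounded degree, then for every $\epsilon>0$, $\|M\|_{\rm op}\le\|M\|_{\rm low}+\epsilon$ with high probability.*

*Proof.* For $q=\lfloor\log^2d\rfloor$ and large $d$,

$$\mathbb E\operatorname{tr}(M^{\mathsf T}M)^{2q}=\sum_V\|(M^{\mathsf T}M)^q(V,0)\|^2\le N(\|M\|_{\rm low}+\epsilon/2)^{4q}.$$

Apply Markov's inequality. □

A *graph* is a set $G\subset[n]\times[d]$ of incidences, and $Z_G=\prod_{(i,j)\in G}Z_{ij}$. Its vertices are the labels that it touches. Those in $[n]$ are *nodes*, and those in $[d]$ are *lines*. An *orientation* specifies a left $k$-set $U$ and a right $k$-set $V$ of lines. A *type* is an isomorphism class of oriented graphs. For a set $S$ of vertices, let $\operatorname{vol}(S)=n^{\#\text{nodes}}d^{\#\text{lines}}$. The volume of a type is that of its vertex set.

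Fix a type $\gamma$ and deterministic weights $\zeta(G)=\tilde O(1)$. Consider the matrix $\sum_{G}\zeta(G)Z_G\,e_Ue_V^{\mathsf T}$, summed over oriented graphs of type $\gamma$. By the Hermite recurrence, it is a sum of transitions $(V,\mu)\to(U,\mu')$. In each, $\mu'=\mu$ off $G$ and $\mu'_x=\mu_x\pm1$ for $x\in G$. The coefficient is $\zeta(G)\prod_{x\in G}\max(\mu_x,\mu_x')^{1/2}$.

The *support* of $(V,\mu)$ consists of $V$ and the labels touched by $\mu$. In a transition, a vertex of $G$ is *born* if it is outside the old support, *killed* if it is outside the new support, and *kept* otherwise. Each incidence has $\mu_x>0$ or $\mu'_x>0$. Hence these classes are disjoint, and no born vertex is adjacent to a killed one. The isomorphism class of $G$ with this marking is the *pattern* of the transition.

**Lemma 2.2** (The norm of a pattern)**.** *The kept set $S$ meets every path from $U$ to $V$. On states of degree $O(\log^2d)$, the transitions with a given pattern form an operator of norm*

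$$\tilde O\Big(\sqrt{\operatorname{vol}(\gamma)/\operatorname{vol}(S)}\Big). \tag{10}$$

*Proof.* No line of $U$ is killed and no line of $V$ is born, which gives the first assertion. Given the old state, each vertex that is not born has $\tilde O(1)$ possible labels. The absolute column sums are therefore $\tilde O(\operatorname{vol}(\text{born}))$. Likewise, the absolute row sums are $\tilde O(\operatorname{vol}(\text{killed}))$. Schur's test gives (10). □

## 3 Diagrams and their products

### 3.1 Cuts and chains

A *diagram* is a graph with the following properties.

- Every node has $2k$ lines, and every line has one or two nodes.
- Exactly $2k$ lines, called *legs*, have one node.
- For every nonempty node set $A$, the set $\partial A$ of lines with exactly one node in $A$ has size at least $2k$.

Diagrams are always oriented by a partition $U\sqcup V$ of their legs.

Split the nodes into two nonempty sets. Adding their boundary inequalities shows that at least $k$ lines join them. If exactly $k$ do, call the split a *cut*; each side then carries $k$ legs. An oriented diagram is *reducible* if some cut separates $U$ from $V$, and *irreducible* otherwise. A *chain* is a sequence of irreducible oriented diagrams in which the right legs of each are the left legs of the next, with no other common vertices.

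**Lemma 3.1** (Unique factorization)**.** *All cuts of a diagram induce the same partition of its legs. The union of a chain is a diagram whose cuts are exactly the junctions of the chain.*

*Proof.* If two cuts had four nonempty intersections, the four boundaries would have total size at least $8k$. That total is at most $2k+2(k+k)=6k$. So a side of one cut is contained in a side of the other, and these sides carry the same $k$ legs.

Now glue two diagrams along $k$ legs. A node set within one part keeps its boundary. A node set meeting both parts has boundary at least $2k+2k-2k$. By induction, the union of a chain is a diagram.

Every cut of this union is nested with all the junctions. If it is not a junction, it therefore splits a single factor. At least $k$ lines of that factor cross it, so no other line does. The left legs of the factor then lie on one side and its right legs on the other. This contradicts irreducibility for a chain of length at least two. For a chain of length one, the assertion about cuts concerns only those separating $U$ from $V$, and there are none. □

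In what follows, the cuts of a chain always mean those separating its left legs from its right legs.

For a type $\gamma$ of oriented diagram, define

$$M_\gamma=\lambda_\gamma\sum_{G\text{ of type }\gamma}Z_G\,e_Ue_V^{\mathsf T},\qquad \lambda_\gamma^2=\frac{d^k\,|\operatorname{Aut}\gamma|}{k!\operatorname{vol}(\gamma)}.$$

Prescribe the right legs, and require all other vertices to avoid $\tilde O(1)$ given labels. The number of graphs of type $\gamma$ is then, uniformly,

$$(1+o(1))\lambda_\gamma^{-2}. \tag{11}$$

Let $h$ be the type with one node, and put $c=p^{-1/2}$. Then $N\lambda_h\to c$ and $n\lambda_h\to\sqrt p$.

Let $\mathcal D$ be the real Hilbert space whose orthonormal basis consists of these types and a vector $\mathbf 1$. On finitely supported vectors, define $M$ linearly by $M(\gamma)=M_\gamma$ and $M(\mathbf 1)=I$. By (11),

$$N^{-1}\mathbb E\|M(x)\|_F^2\to\|x\|^2,\qquad\text{and hence}\qquad \|x\|\le\|M(x)\|_{\rm low}.$$

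Exchanging left and right defines $x^{\mathsf T}$. Call $x$ *symmetric* if $x=x^{\mathsf T}$.

For a word $w=\gamma_1\cdots\gamma_q$ in irreducible types, let $M(w)$ be the sum of $\prod_j\lambda_{\gamma_j}Z_{G_j}\,e_Ue_V^{\mathsf T}$ over chains of these types. If the union has type $\delta$, the ratio $\prod_j\lambda_{\gamma_j}/\lambda_\delta$ does not depend on $n$ or $d$. Thus $w$ is a fixed vector of $\mathcal D$. Distinct words have disjoint supports by Lemma 3.1, and each has norm one by (11). Together with $\mathbf 1$, they span a full Fock space $\mathcal F\subset\mathcal D$.

### 3.2 Changing the partition of the legs

Consider symmetric matrices $B$ supported on disjoint pairs $(U,V)$. A $2k$-set has $r$ unordered partitions into two $k$-sets. Call $B$ *Hankel* if it is constant on these partitions for each $2k$-set. Call it *null* if its sum over them is always zero; in that case $\mathbf v^{\mathsf T}B\mathbf v=0$ identically. Let $(\mathcal RB)[U,V]$ be the sum of $B$ over the other $r-1$ partitions of $U\cup V$. Then

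$$B+\mathcal RB\ \text{ is Hankel},\qquad B-\frac{\mathcal RB}{r-1}\ \text{ is null}. \tag{12}$$

Let $\mathcal E\subset\mathcal F$ be the space of symmetric vectors supported on irreducible types other than $h$. Let $\mathcal Z\subset\mathcal D$ be the space of symmetric vectors supported on reducible types.

**Lemma 3.2** (Products become irreducible)**.** *There is a linear map $\mathcal R:\mathcal Z\to\mathcal E$ with $\|\mathcal Rz\|^2=(r-1)\|z\|^2$. It preserves finite support, and $M(\mathcal Rz)=\mathcal RM(z)$ for finitely supported $z$. There are also two finitely supported unit vectors in $\mathcal E$, orthogonal to its range, whose matrices are respectively Hankel and null.*

*Proof.* By Lemma 3.1, a monomial $Z_G$ occurs in $M(z)$ for only one partition of its legs. In $\mathcal RM(z)$ it occurs with the same coefficient for each of the other $r-1$ partitions. All those orientations are irreducible. Changing the orientation multiplies $\lambda_\gamma$ by a constant independent of $n$ and $d$. This defines the map on finite supports and proves the norm identity. Extend it by continuity.

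For the last assertion, take nodes $0,\dots,2k$. Join every pair by a line, except the pairs $\{2j-1,2j\}$, and attach one leg to each nonzero node. A split with smaller side of size $j$ is crossed by at least $j(2k-j)\ge2k-1>k$ lines. Every nonempty node set other than $\{0\}$ also carries a leg. So this graph is a diagram without cuts, and its orientations are orthogonal to the range of $\mathcal R$.

Equal weights on all orientations give a Hankel matrix. For a null matrix, weight each orientation by the number of omitted pairs that it separates, minus the average of this number. These weights are not all zero, because both $k$ and $k-2$ occur. □

### 3.3 The product formula

For irreducible $\gamma$, define an operator on $\mathcal F$ by

$$\mathsf x_\gamma=\ell_\gamma+\ell_{\gamma^{\mathsf T}}^*+c\,\mathbf 1_{\gamma=h}\,\ell_h\ell_h^*.$$

**Lemma 3.3** (Products and a uniform norm bound)**.** *For irreducible $\gamma$ and finitely supported $x\in\mathcal F$, we have $M_\gamma M(x)\approx M(\mathsf x_\gamma x)$. Moreover, $\|M_h\|_{\rm low}\le2+c$, and $\|M(s)\|_{\rm low}\le2\|s\|$ for finitely supported $s\in\mathcal E$.*

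*Proof. Creation operators.* Put

$$a_\gamma(V,\mu)=\lambda_\gamma\sum_G(U,\mu+G).$$

The sum is over $G$ of type $\gamma$ with right legs $V$ and all other vertices outside the support of $(V,\mu)$.

We claim that the output state determines $G$. Suppose it arises from irreducible $G$ and $G'$, with node sets $A$ and $A'$. In the output, each vertex of $G'$ other than a right leg has exactly its incidences in $G'$. The same holds for $G$. Thus all left legs are attached to $A\cap A'$. Any line joining $A\cap A'$ to $A\setminus A'$ is a right leg of $G'$, so there are at most $k$ such lines. If $A\setminus A'$ were nonempty, $G$ would be reducible. By symmetry $A=A'$, and then $G=G'$.

The input state is therefore determined too. With (11), this gives the first relation in (13) below.

For a multi-index $\mu$ and a node $i$, let $\phi_{\mu,i}=\sum_U(U,\mu+\{i\}\times U)$, summed over $k$-sets of lines not touched by $\mu$. These vectors have disjoint supports. Let $\Lambda$ be the orthogonal projection onto their span. Each column of $a_h$ is a combination of them. An irreducible diagram with several nodes cannot have all left legs on one node, since that node would be a side of a cut. Hence

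$$a_\gamma^*a_\delta\approx\mathbf 1_{\gamma=\delta}I,\qquad \Lambda a_\gamma=\mathbf 1_{\gamma=h}\,a_h. \tag{13}$$

*The surviving patterns.* Apply Lemma 2.2 to $M(w)$, where $w=\gamma_1\cdots\gamma_q$. A pattern has norm $\tilde O(\sqrt{d^k/\operatorname{vol}(S)})$. This tends to zero unless $S$ consists of at most $k$ lines or of one node.

In the first case, every node is born or killed. The set $S$ contains all lines between the two classes, all left legs at killed nodes, and all right legs at born nodes. So $S$ is $U$, $V$, or the line set of a cut separating them. By Lemma 3.1, for some $0\le j\le q$, the first $j$ factors are born and the others are killed, apart from $S$.

In the second case, let $S=\{i\}$. If there are born nodes, at least $k$ lines join them to the remaining nodes, and all these lines end at $i$. If there are none, the $k$ left legs are attached to $i$. In either event $i$ has at least $k$ born lines. It likewise has at least $k$ killed lines, so both counts equal $k$. The born nodes and the killed nodes, when present, are therefore sides of cuts separating $U$ from $V$. It follows that $i$ is a factor $\gamma_j=h$.

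In both cases every incidence has a born or killed endpoint, so its Hermite coefficient is one. The transition removes the killed part, whose vertices have no other incidences. It then creates the born part on new labels. Since $N\lambda_h\to c$, the two kinds of pattern are respectively

$$\approx a_{\gamma_1}\cdots a_{\gamma_j}\,a^*_{\gamma_{j+1}^{\mathsf T}}\cdots a^*_{\gamma_q^{\mathsf T}},\qquad \approx c\,a_{\gamma_1}\cdots a_{\gamma_{j-1}}\,\Lambda\,a^*_{\gamma_{j+1}^{\mathsf T}}\cdots a^*_{\gamma_q^{\mathsf T}}.$$

Indeed, the only additional transitions in these products reuse a removed label during creation. For those transitions, the column count in Lemma 2.2 loses a factor of order at least $d$, and the row count does not increase. Their norm is $\tilde O(d^{-1/2})$.

*Multiplication.* Put $\bar a_\gamma=a^*_{\gamma^{\mathsf T}}+c\mathbf 1_{\gamma=h}\Lambda$ and $a^-(w)=a^*_{\gamma_1^{\mathsf T}}\cdots a^*_{\gamma_q^{\mathsf T}}$. Summing the patterns gives

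$$M(\gamma w)\approx a_\gamma M(w)+\bar a_\gamma a^-(w). \tag{14}$$

For the empty word this reads $M_\gamma\approx a_\gamma+\bar a_\gamma$. The norm bounds follow, because (13) gives $\|\sum_\gamma s_\gamma a_\gamma\|_{\rm low}=\|s\|$.

For $w=\delta w'$, equations (13) and (14) give

$$\begin{aligned}M_\gamma M(w)-M(\gamma w)&\approx\bar a_\gamma\big(a_\delta M(w')+c\mathbf 1_{\delta=h}\Lambda a^-(w')\big)\\ &\approx\mathbf 1_{\gamma^{\mathsf T}=\delta}M(w')+c\mathbf 1_{\gamma=\delta=h}M(w).\end{aligned}$$

This is the product formula. □

## 4 The scalar equations

Work in a von Neumann algebra with a faithful trace $\tau$. Let $\mathsf h=\sqrt p-\mathsf w/\sqrt p$, where $\mathsf w$ is free Poisson with rate $p$. Then $\mathsf h$ has the law of $-\mathsf x_h$, and $\mathsf h\le\sqrt p$. Its law has a density on an interval. When $p<1$ it also has an isolated atom of mass $1-p$ at $\sqrt p$. It has no other atom.

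Let $\mathsf s_1$ be a standard semicircular element free from $\mathsf h$. Put $\mathsf s=\sigma\mathsf s_1$ and $\mathsf y=\mathsf h+\mathsf s-t$. By (3) and (9), there is $\mathsf z\perp1,\mathsf h,\mathsf s$ in $L^2(\tau)$ with

$$\begin{aligned}\mathsf y_+&=m_++u\mathsf h+\chi\mathsf s+\mathsf z,\\ \mathsf y_-&=m_--(1-u)\mathsf h-(1-\chi)\mathsf s+\mathsf z.\end{aligned} \tag{15}$$

**Lemma 4.1** (Solutions and their degeneration)**.** *Let $p>0$ and $0<b<1$. The system (4) has a solution if and only if $b>\beta(p)$. All solutions give the same ratio $u/m_+\in(0,\sqrt p)$. Whether or not a solution exists, there are $(\sigma,t)$ with*

$$\chi=b,\qquad \|\mathsf z\|_2^2\le b(1-b)\sigma^2,\qquad 0<u<1,$$

*for which both $u/m_+$ and $m_-/(1-u)$ are arbitrarily close to $\sqrt p\,\rho(p,b)$.*

*Proof. Reduction to one parameter.* By (3), $\chi$ decreases strictly from one to zero as $t$ crosses the convex hull of the support of $\nu_{p,\sigma}$. Thus $\chi=b$ determines $t$ continuously in $(\sigma,b)$, and $m_\pm>0$ there. Since $\mathsf y_+\mathsf y_-=0$, along this curve

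$$\Delta(\sigma):=u(1-u)-m_+m_-=\|\mathsf z\|_2^2-b(1-b)\sigma^2. \tag{16}$$

As $\sigma\to\infty$, we have $t/\sigma\to\chi_0^{-1}(b)\in(-2,2)$. Then $m_+m_-\asymp\sigma^2$, so $\Delta<0$. At a zero of $\Delta$, we have $0<u<1$ and $u/m_+=m_-/(1-u)$.

If $\Delta(\sigma)\le0$ and $\Delta(\sigma')\le0$, Cauchy–Schwarz gives $\tau(\mathsf z\mathsf z')\le b(1-b)\sigma\sigma'$. Expanding $\tau(\mathsf y_+\mathsf y'_-)\ge0$ then yields

$$u(1-u')\le m_+m'_-. \tag{17}$$

So all zeros give the same ratio.

That ratio is $\tau(\mathsf h\mathsf y_+)/\tau(\mathsf y_+)\le\sqrt p$. Equality would give $(\sqrt p-\mathsf h)\mathsf y_+=0$. Then $\mathsf y_+$ would commute with $\mathsf h$, and hence with $\mathsf s$. Put $\mathsf h_x=e^{ix\mathsf s}\mathsf he^{-ix\mathsf s}$. Freeness gives $\tau(\mathsf h_x\mathsf h_{x'})=|\tau(e^{i(x-x')\mathsf s})|^2$, so $\mathsf h_x\to0$ weakly in $L^2$ as $x\to\infty$. We would obtain $u=\tau(\mathsf h_x\mathsf y_+)\to0$, a contradiction.

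*Expansion at the atom.* Suppose $p<1$, and let $E$ be the spectral projection of $\mathsf h$ at $\sqrt p$. For small $\sigma$, the corresponding spectral projection $E_\sigma$ of $\mathsf h+\mathsf s$ is $E+O(\sigma)$. For $t$ near $\sqrt p$, we have $\mathsf y_+=(E_\sigma\mathsf yE_\sigma)_+$. Since $(\mathsf h-\sqrt p)E=0$,

$$E_\sigma\mathsf yE_\sigma=\sigma E\mathsf s_1E+(\sqrt p-t)E+O(\sigma^2+\sigma|\sqrt p-t|). \tag{18}$$

Suppose $\sigma\to0$ along the curve $\chi=b$, with $\omega_\sigma:=(t-\sqrt p)/(\sigma\sqrt{1-p})\to\omega$. The compression formula gives

$$b=(1-p)^2\chi_0(\omega),\qquad \frac{m_+}\sigma\to(1-p)^{3/2}m_0(\omega),\qquad \frac u\sigma\to\sqrt p\,(1-p)^{3/2}m_0(\omega).$$

It also gives $\tau(\mathsf y_+^2)/\sigma^2\to b-(1-p)^2\omega m_0(\omega)$. By (15) and (16), $\Delta=\tau(\mathsf y_+^2)-m_+^2-u^2-b\sigma^2$. Therefore

$$\Delta/\sigma^2\to-(1-p)^2m_0(\omega)\big(\omega+(1-p^2)m_0(\omega)\big). \tag{19}$$

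*The case $p<1$ and $b<(1-p)^2$.* By (18) and monotonicity in $t$, $\omega_\sigma$ converges to the root $\omega\in(-2,2)$ of $(1-p)^2\chi_0(\omega)=b$. Hence $u\to0$ through positive values. Both $u/m_+$ and $m_-/(1-u)=(m_++t)/(1-u)$ tend to $\sqrt p$. By (2), the limit in (19) has the sign of $b-\beta(p)$.

If $b>\beta(p)$, then $\Delta$ changes sign and has a zero. If $b<\beta(p)$, then $\Delta<0$ for small $\sigma$. By (17), any zero would have ratio at least $\sqrt p$, which was excluded. So $\Delta<0$ everywhere, and small $\sigma$ supplies the required parameters. If $b=\beta(p)$, continuity in $b$ gives $\Delta\le0$ everywhere, and the same argument applies.

*The remaining cases.* Here $b>\beta(p)$, and it suffices to show that $\Delta$ is positive somewhere. Otherwise $\|\mathsf z\|_2\le\sigma$ for all $\sigma$. Take $\sigma\to0$ with $t\to t_0$. By (15), $(x-t_0)_+$ is affine on the spectrum of $\mathsf h$. So $t_0$ is an endpoint of the convex hull of that spectrum. The inequalities

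$$b\le2\nu_{p,\sigma}((t,\infty)),\qquad 1-b\le2\nu_{p,\sigma}((-\infty,t))$$

force an atom at this endpoint. Thus $p<1$, $t_0=\sqrt p$, and $b\ge(1-p)^2$.

The sequence $\omega_\sigma$ is bounded above, because $\mathsf y_+\ne0$. A finite limit point would satisfy $\chi_0(\omega)\ge1$, so $\omega\le-2$. The limit in (19) would then be $(1-p)^2p^2\omega^2>0$. If instead $\omega_\sigma\to-\infty$, then (18) gives $\mathsf y_+/(\sqrt p-t)\to E$. By (15), $E$ would be affine in $\mathsf h$. Both alternatives are impossible. □

## 5 Matching certificates

Put $\Theta_\pm=\sqrt p\,\theta_\pm(p)/k!$.

**Proposition 5.1** (Primal and dual matrices)**.** *For each sign and every $\epsilon>0$, with high probability there are a Hankel matrix $Y$ and a null matrix $K$ such that*

$$I+Y\succeq0,\qquad \pm N^{-1}\operatorname{tr}(M_hY)\ge\Theta_\pm-\epsilon,\qquad \pm M_h+K\preceq(\Theta_\pm+\epsilon)I. \tag{20}$$

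*Proof.* Take $b=1-1/r$ for the minus sign and $b=1/r$ for the plus sign. Fix $(\sigma,t)$ as in Lemma 4.1.

*A nonexpansive map.* For $s\in\mathcal E$ with $\|s\|=\sigma$, realize the model of Section 4 on $\mathcal F$ by $\mathsf h=-\mathsf x_h$ and $\mathsf s=\ell_s+\ell_s^*$. The vector $\mathsf y_+\mathbf 1$ lies in the Fock space over $h$ and $s$. So (15) becomes

$$\mathsf y_+\mathbf 1=m_+\mathbf 1-uh+bs+z(s),$$

where $z(s)$ is a combination of words of length at least two. Its norm does not depend on $s$.

For two such vectors $s,s'$,

$$\tau\big((\mathsf y_+-\mathsf y'_+)(\mathsf y_--\mathsf y'_-)\big)=-\tau(\mathsf y_+\mathsf y'_-)-\tau(\mathsf y'_+\mathsf y_-)\le0.$$

By (15), this says

$$\|z(s)-z(s')\|^2\le b(1-b)\|s-s'\|^2. \tag{21}$$

When $s$ has finite support, put $T=-M_h+M(s)-tI$. Lemma 3.3 gives $P(T)\approx M(P(\mathsf y)\mathbf 1)$ for each polynomial $P$. The matrix $P(T)$ is symmetric, and $\|x\|\le\|M(x)\|_{\rm low}$, so $P(\mathsf y)\mathbf 1$ is a symmetric vector. Polynomial approximation and (21) now show that $z(s)\in\mathcal Z$ for all $s$.

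Define

$$\Phi(s)=\varsigma\,\frac r{r-1}\,\mathcal Rz(s),$$

where $\varsigma=1$ if $b=1-1/r$ and $\varsigma=-1$ if $b=1/r$. In both cases $b(1-b)=(r-1)/r^2$. By Lemmas 3.2 and 4.1, $\|\Phi(s)\|$ is a constant at most $\sigma$. By (21), $\Phi$ is $1$-Lipschitz.

*The fixed point.* Let $s_*$ be either unit vector from Lemma 3.2, and let $0<\eta<1$. Since $s_*\perp\Phi(s)$, there is a constant $\vartheta$ such that

$$s\mapsto(1-\eta)\Phi(s)+\vartheta s_*$$

maps the sphere of radius $\sigma$ in $\mathcal E$ to itself. This sphere is complete, so the contraction has a fixed point. Approximating that point gives a finitely supported $s$ on the sphere with

$$\|s-\Phi(s)-\vartheta s_*\|=O(\eta).$$

Here and below, implied constants depend only on $k,p,\sigma$.

*Return to matrices.* Put $R=3+c+2\sigma+|t|$, and choose a polynomial $P$ within $\eta$ of $x_+$ on $[-R,R]$. Then $P(\mathsf y)\mathbf 1$ is within $\eta$ of $\mathsf y_+\mathbf 1$. Let $z'$ be its part on words of length at least two, and put $B=M(z')$. All these choices are made before $d\to\infty$.

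With high probability $\|T\|_{\rm op}\le R$, and Lemmas 2.1 and 3.3 give, in operator norm,

$$\begin{aligned}T_+&=m_+I-uM_h+[B+bM(s)]+O(\eta),\\ T_-&=m_-I+(1-u)M_h+[B-(1-b)M(s)]+O(\eta),\\ M(s)&=\varsigma\tfrac r{r-1}\mathcal RB+\vartheta M(s_*)+O(\eta).\end{aligned} \tag{22}$$

The last line uses that the constant $2$ in Lemma 3.3 is independent of the diagrams involved.

Substitute the last line into the two brackets. Apart from multiples of $M(s_*)$, they become the two matrices in (12). The first bracket is Hankel and the second is null when $b=1-1/r$. The roles are reversed when $b=1/r$.

Run the construction with $M(s_*)$ Hankel, and use the line of (22) whose bracket is Hankel. Drop its error term, add $O(\eta)I$ to retain positivity, and divide by the coefficient of $I$. The result is $I+Y\succeq0$, where $Y=M(y)$ is Hankel and $y\in\mathcal F$ has finite support. Diagram matrices have zero diagonal, so Lemmas 2.1 and 3.3 give $N^{-1}\operatorname{tr}(M_hY)\to\langle h,y\rangle$ in probability.

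Run it again with $M(s_*)$ null, and use the other line. Its positivity gives an upper bound on $\pm M_h+K$ for a null matrix $K$. Up to errors that vanish with $\eta$, the values obtained are:

| sign | value attained by $Y$ | bound given by $K$ |
|---|---|---|
| $-$ | $u/m_+$ | $m_-/(1-u)$ |
| $+$ | $(1-u)/m_-$ | $m_+/u$ |

By Lemma 4.1 and (5), both entries of each row can be made arbitrarily close to $\Theta_\pm$. □

## 6 Moment bounds and shifts

### 6.1 The remaining Hermite terms

For weights $\zeta_i$, put

$$f_j(v)=\frac1n\sum_i\zeta_i\sum_{|\alpha|=j}\binom j\alpha \mathrm{He}_\alpha(Z_i)\,v^\alpha,$$

where $\mathrm{He}_\alpha$ is a product of monic Hermite polynomials. The inner sum is $\|v\|^j\mathrm{He}_j(\langle Z_i,v\rangle/\|v\|)$.

**Lemma 6.1** (Negligible terms)**.** *Let the weights be deterministic with $\max_i|\zeta_i|=\tilde O(1)$, and let $v_0$ be a further variable. For every $\epsilon>0$, with high probability, for $1\le j\le2k-1$,*

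$$\pm f_j\preceq\epsilon\|v\|^j\quad(j\text{ even}),\qquad \pm v_0f_j\preceq\epsilon(v_0^2+\|v\|^2)\|v\|^{j-1}\quad(j\text{ odd}).$$

*The first bound also holds for the non-multilinear part of $f_{2k}$.*

*Proof. Degree at most $2k-2$.* Write $f_j=\langle v^{\otimes\lfloor j/2\rfloor},Bv^{\otimes\lceil j/2\rceil}\rangle$, placing each coefficient in one entry of $B=n^{-1}\sum_iB_i$. Both dimensions are at most $d^{k-1}$. The entries of $B_i$ are centered and orthogonal, so its two variance matrices have norm $\tilde O(d^{k-1})$.

Truncate $B_i$ to the event $\max_a|Z_{ia}|\le\log d$. This changes probabilities and means by $d^{-\omega(1)}$, and gives $\|B_i\|_F=\tilde O(d^{k-1})$. Matrix Bernstein yields $\|B\|_{\rm op}=\tilde O(d^{-1/2})$ with probability $1-d^{-\omega(1)}$. Both bounds follow.

For $j=2k-1$ or $j=2k$, assign each non-multilinear monomial to its least repeated index. Their sum becomes $\sum_av_a^2g_a(v)$ with $\deg g_a=j-2$. The preceding argument applies to all $g_a$ simultaneously.

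*The multilinear part of $f_{2k-1}$.* This is a constant multiple of $\sum_{|J|=k-1}v_Jq_J$, where

$$q_J=\frac1n\sum_i\zeta_iZ_{i,J}\sum_{|U|=k,\ U\cap J=\varnothing}Z_{i,U}v_U.$$

Since $\pm2v_0v_Jq_J\preceq\epsilon v_0^2v_J^2+\epsilon^{-1}q_J^2$, it suffices to prove $\sum_Jq_J^2\preceq o_{\mathbb P}(1)\|v\|^{2k}$. Expand the squares, with indices $(i,U)$ and $(i',U')$.

The vectors $\mathbf z_i=(Z_{i,U})_U$ are isotropic, and the same truncation and Bernstein bound give $\|n^{-1}\sum_i\mathbf z_i\mathbf z_i^{\mathsf T}\|_{\rm op}=\tilde O(1)$. Passing to principal submatrices, the terms with $i=i'$ are therefore $\preceq\tilde O(d^{k-1}/n)\|\mathbf v\|^2$.

The other terms correspond to graphs with two nodes and volume at most $n^2d^{3k-1}$. If $U\cap U'\ne\varnothing$, orient the graph by $(U,U')$. Otherwise put $k-1$ lines of $U$ and one line of $U'$ on the left, put the rest of $U\cup U'$ on the right, and average over these choices.

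In either case there are $k$ line-disjoint paths from left to right, since at most $k-1$ of them need to pass through $J$. Every kept set thus has volume at least of order $d^k$. Lemmas 2.1 and 2.2 apply, and the bound (10), including the factor $n^{-2}$, is

$$\tilde O\Big(n^{-2}\sqrt{n^2d^{3k-1}/d^k}\Big)=\tilde O(d^{-1/2}).\qquad\square$$

### 6.2 Gaussian moments and tightness

Take $\zeta_i=1$. The multilinear part of $f_{2k}$ is $(k!)^2(n\lambda_h)^{-1}\mathbf v^{\mathsf T}M_h\mathbf v$. Null matrices do not change this form. Hence Proposition 5.1 and Lemma 6.1 give, with high probability,

$$\pm f_{2k}\preceq(\theta_\pm+\epsilon)\|v\|^{2k}. \tag{23}$$

For the converse, let $Y$ be as in (20). Define a linear functional $L_Y$ by $L_Y(v_{U\cup V})=Y[U,V]$ for disjoint $U,V$, and by zero on non-multilinear monomials. It is well defined because $Y$ is Hankel. For $g\sim\mathcal N(0,I_d)$, put

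$$\tilde{\mathbb E}f=\frac{\mathbb Ef(g)+L_Y(f)}{\mathbb E\|g\|^{2k}}.$$

If a form $q$ of degree $k$ has multilinear coefficient vector $\mathbf q$, Bessel's inequality gives $\mathbb Eq(g)^2\ge\|\mathbf q\|^2$. Also $L_Y(q^2)=\mathbf q^{\mathsf T}Y\mathbf q$ and $L_Y(\|v\|^{2k})=0$. So $\tilde{\mathbb E}$ is a pseudo-expectation. Since $\mathbb E\|g\|^{2k}\sim k!N$, after adjusting $\epsilon$ it satisfies

$$\pm\tilde{\mathbb E}f_{2k}\ge\theta_\pm-\epsilon. \tag{24}$$

The Hermite expansion of $F_Z$ consists of $g_k\|v\|^{2k}+f_{2k}$ and terms covered by Lemma 6.1. This proves (6).

For (7), put $L=2\log d$. Hoeffding's inequality on a $1/d$-net of size at most $(3d)^d$, together with $\max_i\|Z_i\|\le2\sqrt d$, gives

$$\sup_{\|v\|=1}\Big|\frac1n\sum_i\min(|\langle Z_i,v\rangle|,L)^{2k}-g_k\Big|\xrightarrow{\mathbb P}0.$$

This proves the limit of the minimum, since at a fixed unit vector $F_Z\to g_k$.

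Let $q=\lfloor d/\log^2d\rfloor$. A $q\times d$ Gaussian matrix has norm above $\sqrt d+\sqrt q+x$ with probability at most $e^{-x^2/2}$. By a union bound, every $q$ rows of $Z$ have squared operator norm at most $(1+o(1))d$. Since $qL^2\sim4d$, each unit vector has fewer than $q$ projections exceeding $L$ in modulus. Their squares sum to at most $(1+o(1))d$. Their contribution to $F_Z$ is therefore at most $(1+o(1))d^k/n\to k!/p$.

The vector $Z_1/\|Z_1\|$ attains $g_k+k!/p+o_{\mathbb P}(1)$, by the law of large numbers for the other points. This proves (7). The threshold assertions follow from (5) and Lemma 4.1, completing Theorem 1.1. □

### 6.3 One exceptional direction

Rotate $e$ to the first axis and write the variable as $(v_0,v)$, with $v\in\mathbb R^{d-1}$. The density in dimension $d-1$ still tends to $p$. With high probability $\max_i|\xi_i|\le\log d$; condition on such values.

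Expand $(\xi_iv_0+\langle Z_i,v\rangle)^{2k}$ binomially and then in Hermite polynomials. Lemma 6.1 applies with powers of $\xi_i$ as weights. The law of large numbers handles the terms of Hermite degree zero. We obtain

$$F_X=\widehat G(v_0^2,\|v\|^2)+f_{2k}(v)+E,\qquad \pm E\preceq o_{\mathbb P}(1)(v_0^2+\|v\|^2)^k. \tag{25}$$

Here $f_{2k}$ has unit weights, and $\widehat G$ is the binary form of degree $k$ with $\widehat G(a,1-a)=G(a)$.

A binary form that is nonnegative on the positive quadrant factors into linear forms with nonnegative coefficients and nonnegative quadratic forms. It therefore becomes a sum of squares when evaluated at $(v_0^2,\|v\|^2)$. Put $\Psi(a)=G(a)+\theta_+(1-a)^k$. Applying this observation to the homogenization of $\max\Psi-\Psi$, and using (23) and (25), gives $\mathcal U(X)\le\max\Psi+o_{\mathbb P}(1)$.

Conversely, take $\tilde{\mathbb E}$ from (24) and $a\in[0,1]$. Define

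$$\tilde{\mathbb E}_aF=\tilde{\mathbb E}\Big[\frac12\sum_\pm F(\pm\sqrt a\,\|v\|,\sqrt{1-a}\,v)\Big].$$

For a square $F$, the bracket has the form $q_0^2+\|v\|^2q_1^2$. Thus $\tilde{\mathbb E}_a$ is a pseudo-expectation. By (25), its value is at least $\Psi(a)-\epsilon-o_{\mathbb P}(1)$.

Finally, suppose the maximizer $a_*$ is unique. For each $\epsilon>0$ there is $C$ such that

$$|a-a_*|\le\epsilon+C(\max\Psi-\Psi(a))\qquad(0\le a\le1).$$

Homogenize these two polynomial inequalities and apply an optimal pseudo-expectation. By (23) and (25), the last term contributes $o_{\mathbb P}(1)$, uniformly over optimizers. This proves the overlap assertion. Replacing $F_X$ by $-F_X$ gives the statements for $\mathcal L$ and completes Theorem 1.2. □

### 6.4 The fitting error for every shift

Let $k=2$, so that $p=2\alpha$. Write $S_j(v)=n^{-1}\sum_i\langle Z_i,v\rangle^j$ and $v_0=\langle m,v\rangle$. Then

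$$V_{Z+m}=S_4-S_2^2+4v_0(S_3-S_1S_2)+4v_0^2(S_2-S_1^2).$$

Here $S_1=f_1$, $S_2=\|v\|^2+f_2$, and $S_3=f_3+3\|v\|^2f_1$. The sample mean tends to zero in norm. Lemma 6.1 therefore gives an absolute constant $C$ such that, with high probability,

$$V_{Z+m}\succeq S_4-(1+C\epsilon)\|v\|^4+(4-C\epsilon)v_0^2\|v\|^2.$$

The lemma treats $v_0$ as a free variable, so one event serves all $m$. For small $\epsilon$ the last term is a sum of squares. Hence

$$\inf_m\Gamma^{(4)}(Z+m)\ge\mathcal L(Z)-1-o_{\mathbb P}(1)=2-\theta_-(2\alpha)-o_{\mathbb P}(1).$$

For the upper bound, restrict $v$ to a hyperplane orthogonal to $m_d$. There the data are standard Gaussian, and $V_{Z+m_d}\preceq S_4-(1-o_{\mathbb P}(1))\|v\|^4$. Theorem 1.1 in dimension $d-1$ supplies the matching pseudo-expectation.

The form $V_X$ is unchanged by changing the signs of individual points. As in [1, Remark 1.2], this transfers the first limit to sign mixtures and completes Theorem 1.4. □

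## A Earlier results and their relation to the proof

**Sharp semidefinite programs.** Potechin and Xu [15] found the sharp Lovász theta value of $G(n,1/2)$. De la Cerda, Potechin, Tulsiani and Xu [5] adapted their method to ellipsoid fitting. The use of a positive part, of a free correction, and of the correspondence between concatenated shapes and orthogonal polynomials comes from these works. Both concern degree-two programs. The additional ingredients here are the diagram class adapted to Hankel constraints, the fixed-point argument, and the free Poisson component whose atom produces the thresholds. The estimates on Hermite states replace the counting of long walks.

**Supporting ideas.** Lemma 2.2 is an operator version of the vertex-separator bounds for graph matrices [2]. For $k=2$, the first assertion of Lemma 3.1 is the classification of four-point diagrams by channels familiar from parquet theory. Lemma 3.2 is related to the asymptotic freeness of partial transposes [11]. Applying Cauchy–Schwarz and then changing the flattening, as in Lemma 6.1, is the standard treatment of odd tensors [8]. The questions about arbitrary translations and sign mixtures, and the restriction to $m_d^\perp$, come from [1].

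**Lower bounds of higher degree.** For non-Gaussian component analysis, [6] proves sum-of-squares lower bounds at growing degree, with sample size a polynomial factor below the critical scale. Theorem 1.2 concerns degree $2k$ only. At that degree it determines the value and the recovery threshold of the moment relaxations at the critical scale itself.
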